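# The Harder the Push, the Fewer the Positives: Optimal Sample Complexity for Ranking at the Top of the List

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-norm push of Rudin (2009) is a ranking risk that concentrates on the top of the list as $p$ grows. Existing bounds suggest that this concentration makes learning harder. We determine the sample complexity of the problem, and find that a harder push costs negative examples but saves positive ones. For classes with log-covering number $\Lambda$, the optimal excess risk from $I$ positives and $K$ negatives has order
$$\sqrt{\Lambda/(pI)}+(\Lambda/K)^{1/\max\{p,2\}},$$
apart from additive logarithmic terms, with constants that do not depend on $p$. One randomized ranker attains this rate for all $p$ at once, with no assumption on the distributions. In particular, roughly $n/p$ positives suffice to compete with linear rankers on $n$ features, while every learner that outputs a linear ranker needs order $n$. The push also reduces the cost of searching the class from $e^{\Lambda}$ to $e^{O(\Lambda/p+p)}$ at fixed accuracy. For $p\le\sqrt\Lambda$, this is optimal among algorithms that access the class through a sampling oracle.

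**Keywords:** ranking, P-Norm Push, minimax rates, ROC, improper learning

## 1. Introduction

Many ranking problems share two features. Only the top of the list is used, and positive examples are scarce. A chemist may know a few dozen active compounds and millions of inactive ones, and may be able to test only the best-ranked candidates. It is natural to ask how much data of each kind is needed to get the top of the list right.

Rudin (2009) made this question precise. The *height* of a negative example is the fraction of positives ranked no higher than it, and the push risk $R_p$ is the $L_p$ norm of the heights. The case $p=1$ corresponds to the area under the ROC curve, and large $p$ emphasizes the top of the list. For a class with log-covering number $\Lambda$, her first generalization bound reaches accuracy $\varepsilon$ with about $(\Lambda+\ln K)/\varepsilon^2$ positives and $K\approx\Lambda(4/\varepsilon)^{2p}$ negatives. Her second bound lowers the number of negatives when every ranker in the class has large risk. Neither bound improves as $p$ grows.

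We show that the optimal sample sizes are
$$I=\Theta\!\left(\frac{\Lambda}{p\,\varepsilon^2}\right)\qquad\text{and}\qquad K=\Lambda\cdot\Theta\!\left(\frac1\varepsilon\right)^{\max\{p,2\}}.$$
Thus a push of $p$ divides the required number of positives by $p$. The saving continues after the number of positives has dropped below the number of features. No learner confined to the original class can guarantee this saving. That includes the P-Norm Push itself, for any choice of loss and price function.

There is a substantial literature on generalization at the top of a list, including Agarwal (2011), Li et al. (2014), Rudin and Wang (2018) and Clémençon et al. (2021). These works analyze rankers chosen from the class, and to our knowledge none obtains a requirement on positives that decreases with the push. Work on omniprediction (Gopalan et al., 2022; Okoroafor et al., 2025; Gibbs and Tibshirani, 2025) shows that one predictor outside the class can serve all thresholds, with additive errors of the usual square-root order. We borrow from it the plan of playing exponential weights against a pointwise response. Our rates require multiplicative control of false positives, and hence a different response.

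Two other ideas are close to ours. Helmbold et al. (2000) trade one kind of online mistake against the other, and the calculation in Section 3 is of their type; see also Chase and Mehalel (2024). Patel and Vempala (2026) learn polyhedra by sampling halfspaces consistent with a few examples of one class and very many of the other. We use their device to reduce running time. Their labels come from a target polyhedron, and their repeated trials use exponentially many examples of both classes. Here the distributions are arbitrary and the entire positive sample is small.

Section 2 gives definitions, and Section 3 explains the effect in a simple case. Section 4 states the upper and lower bounds, Section 5 presents the algorithm, and Section 6 treats running time. Open problems are in Section 7, and the longer proofs are in Sections 8–10.

## 2. The Push Risk and a Measure of Complexity

We observe $I$ positives drawn from $\mathcal D_+$ and $K$ negatives drawn from $\mathcal D_-$, all independent. Both distributions are on a space $\mathcal X$, and we assume measurability throughout. For $f:\mathcal X\to\mathbb R$, $p\ge1$ and a margin $\theta\ge0$, let
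$$R_{p,\theta}(f):=\Big(\mathbb E_{\tilde x\sim\mathcal D_-}\big[\mathbb P_{x\sim\mathcal D_+}\big(f(x)-f(\tilde x)\le\theta\big)^p\big]\Big)^{1/p},\qquad R_p:=R_{p,0}.$$
Given a class $\mathcal F$, we want $R_p(\hat f)$ to be not much larger than $R^*_{p,\theta}:=\inf_{f\in\mathcal F}R_{p,\theta}(f)$. The learned ranker $\hat f$ need not belong to $\mathcal F$. It may also be randomized, meaning that it draws a score independently for each instance. Probabilities such as $\mathcal D_+(\hat f\ge j)$ include this draw.

We say that $(\mathcal F,\theta)$ has *complexity* $\Lambda\ge1$ if there is a distribution $\pi$ on subsets of $\mathcal X$ such that
$$\pi\big\{c:\ \{f>t+\theta\}\subseteq c\subseteq\{f>t\}\big\}\ge e^{-\Lambda}\qquad\text{for all }f\in\mathcal F,\ t\in\mathbb R.\tag{1}$$

There are two main examples. In both, $|f|\le1$ and $0<\theta\le1/2$, so it suffices to check $t\in[-2,1]$. Notice that $\{g>b\}$ lies between the two sets in (1) whenever $\|g-f\|_\infty\le\theta/4$ and $|b-t-\theta/2|\le\theta/4$.

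* **Covering numbers.** Draw $g$ uniformly from an $L_\infty$ cover of radius $\theta/4$, and $b$ uniformly from a grid of spacing $\theta/2$ in $[-3,3]$. This gives $\Lambda=\ln\mathcal N(\mathcal F,\theta/4)+\ln(13/\theta)$, where $\mathcal N$ is the covering number used by Rudin (2009).
* **Linear rankers.** Let $\mathcal F=\{\sum_l\lambda_lh_l:\|\lambda\|_1\le1\}$ for features $h_1,\dots,h_n:\mathcal X\to[0,1]$. Draw the coefficients of $g$ uniformly from the $\ell_1$ ball of radius 2, and $b$ uniformly from $[-3,3]$. The two conditions hold with probability $(\theta/8)^n\theta/12$, so we may take $\Lambda=(n+1)\ln(12/\theta)$.

It will help to express the benchmark through ROC curves. The best miss rate at false positive rate $\alpha$ is
$$\beta(\alpha):=\inf\{\mathcal D_+(f\le t+\theta):\ f\in\mathcal F,\ t\in\mathbb R,\ \mathcal D_-(f>t)\le\alpha\}.$$
For a fixed $f$, let $t_\alpha$ be the least $t$ with $\mathcal D_-(f>t)\le\alpha$. If $\alpha$ is uniform on $(0,1)$, then $t_\alpha$ has the law of $f(\tilde x)$. Writing $\|\cdot\|_p$ for the norm of $L_p(0,1)$, we conclude that
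$$\|\beta\|_p\le R^*_{p,\theta}.\tag{2}$$

## 3. Illustrating Why a Push Helps

This section is informal. Suppose that each of $N$ sets contains at most a fraction $\alpha$ of the negatives, and that one of them contains every positive. Keep the sets that contain all the positives seen so far. Fix $A>1$, and put an instance at the top of the list if at least a fraction $1/A$ of the surviving sets contain it.

By Markov's inequality, at most a fraction $A\alpha$ of the negatives reach the top. Each positive that fails to reach the top divides the number of survivors by more than $A$, so this happens at most $\ln N/\ln A$ times. Multiplying all false positive rates by $A$ multiplies $R_p$ by at most $A^{1/p}$. The total loss is therefore about
$$\frac{\ln N}{I\ln A}+\frac{\ln A}{p},$$
and its minimum over $A$ is $2\sqrt{\ln N/(pI)}$.

The main obstacle to a general result is that a ranker must do this at all false positive rates, using *nested* sets. When $A$ is close to 1, taking unions of separately learned sets admits far too many negatives. In addition, the good sets need not contain every positive, $\mathcal D_-$ is unknown, and there may be too few positives to validate even one hypothesis to accuracy $\varepsilon$.

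## 4. The Optimal Learning Rate for $R_p$

Throughout, $C$ and $c_0$ denote positive universal constants.

**Theorem 1 (Upper Bound)** *Let $(\mathcal F,\theta)$ have complexity $\Lambda$. Let $K\ge2I\ge2$ and $0<\delta\le1/2$, and put $L=\ln(2I\ln(2K)/\delta)$. There is a learner whose output $\hat f$, for any $\mathcal D_+$ and $\mathcal D_-$, has the following properties with probability at least $1-\delta$. For every $p\ge1$,*
$$R_p(\hat f)\le R^*_{p,\theta}+C\left(\sqrt{\frac{\Lambda+L}{pI}}+\Big(\frac{\Lambda+L}{K}\Big)^{1/\max\{p,2\}}+\frac LI\right).\tag{3}$$
*Moreover, for every $f\in\mathcal F$, $t\in\mathbb R$ and $u>0$, there is a cutoff $j$ such that*
$$\begin{aligned}\mathcal D_-(\hat f\ge j)&\le e^{u+3/I}\Big(\sqrt{\mathcal D_-(f>t)}+C\sqrt{(\Lambda+L)/K}\Big)^2,\\ \mathcal D_+(\hat f\ge j)&\ge\mathcal D_+(f>t+\theta)-C\Big(\frac{\Lambda+L}{uI}+\frac LI\Big).\end{aligned}\tag{4}$$

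The condition $K\ge2I$ is harmless in (3). If it fails we discard positives, and the term involving $K$ absorbs the change.

Statement (4) shows the effect without reference to $p$. Suppose some $f\in\mathcal F$ places a fraction $1-r$ of the positives above all negatives, with margin $\theta$. Assume $K>\Lambda$, ignore $L$, and take $u=\frac12\ln(K/\Lambda)$. Then a top segment of our list contains a fraction $O(\sqrt{\Lambda/K})$ of the negatives, and misses a fraction
$$r+O\!\left(\frac{\Lambda}{I\ln(K/\Lambda)}\right)$$
of the positives. So the product $I\ln(K/\Lambda)$ is what must exceed the complexity of the class.

**Theorem 2 (Lower Bound)** *Let $n\ge8$, $p\ge1$, $0<\varepsilon\le c_0$ and $\theta=\varepsilon/(8n)$. In each case below, there is a class of linear rankers on $n$ features for which every learner has $\mathbb E R_p(\hat f)\ge R^*_{p,\theta}+2\varepsilon$ under some pair of distributions.*

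*(a) $I\le c_0n/(p\varepsilon^2)$ and $p\le c_0n/\varepsilon$, even if $\mathcal D_-$ is known.*

*(b) $K\le n(c_0/\varepsilon)^{\max\{p,2\}}$, even if $\mathcal D_+$ is known.*

*(c) $I\le c_0n/\varepsilon^2$ and the learner must output a linear ranker, even if $\mathcal D_-$ is known.*

For linear rankers, parts (a) and (b) match Theorem 1 up to logarithmic factors. Each construction uses at most $2^n$ comparators, and these form a class of complexity $O(n+\ln(1/\varepsilon))$. Hence, in the worst case over classes of complexity $\Lambda$, the sample sizes displayed in the introduction are necessary and sufficient whenever $\Lambda\ge C(1+p\varepsilon)\ln(p\Lambda/\varepsilon)$. Part (c) shows that the factor $p$ is lost by any learner that stays inside the class.

## 5. A Multiplicative-Weights Algorithm

We first learn to compete with a finite list $\mathcal C$ of $M$ sets, one of which is empty. Theorem 1 will follow by drawing the list from $\pi$.

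Fix levels $1=\alpha_0>\alpha_1>\dots>\alpha_J>0$. The ranker gives scores in $\{0,\dots,J\}$, and we want about a fraction $\alpha_j$ of the negatives to score $j$ or more. Suppose we have positive upper estimates $a_c\ge\mathcal D_-(c)$ for $c\in\mathcal C$. An *expert* is a pair $e=(c,j)$, with $1\le j\le J$, such that
$$A_e:=\alpha_j/a_c>1.$$
When instance $x$ receives score $k$, we say that $e$ records a *miss* if $x\in c$ and $k<j$. It records a *gain* if $x\notin c$ and $k\ge j$.

Given weights $w_e\ge0$ and prices $r_j\ge0$, define
$$G(x,k):=\sum_{e=(c,j)}w_e\Big(A_e\mathbf 1_{[x\in c,\,k<j]}-\mathbf 1_{[x\notin c,\,k\ge j]}\Big),\qquad \mathrm{cost}(k):=\sum_{j=1}^kr_j.$$
The associated *rule* assigns to $x$ a distribution $q(x)$ on scores that solves the linear program
$$\text{minimize }\ \mathbb E_{k\sim q}\,\mathrm{cost}(k)\quad\text{subject to}\quad\mathbb E_{k\sim q}\,G(x,k)\le0.\tag{5}$$
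The program is feasible because $G(x,J)\le0$. Its constraint charges each miss $A_e$ times as much as it credits a gain, at every instance. The next lemma says that this protection fits within the budget for negatives, at all levels together.

**Lemma 3** *For all weights and prices,* $\ \mathbb E_{x\sim\mathcal D_-}\mathbb E_{k\sim q(x)}\,\mathrm{cost}(k)\le\sum_{j=1}^Jr_j\alpha_j.$

**Proof** By linear programming duality, there is $\mu(x)\ge0$ such that the value of (5) is
$$\min_k\big[\mathrm{cost}(k)+\mu(x)G(x,k)\big].$$
We can choose $\mu(x)$ to depend only on which sets of $\mathcal C$ contain $x$.

Draw $x\sim\mathcal D_-$ and rank it by $\mu(x)$, breaking ties with an independent uniform variable. Let $T_j$ be the event that $x$ falls in the top fraction $\alpha_j$. These events are nested, so there is a score $k^*$ with $\{k^*\ge j\}=T_j$. Its expected cost is $\sum_jr_j\alpha_j$. It suffices to show that $\mathbb E[\mu(x)G(x,k^*)]\le0$.

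Fix $e=(c,j)$. Since $A_e\mathcal D_-(c)\le\alpha_j$ and $A_e\ge1$,
$$A_e\,\mathbb P(c\setminus T_j)\le\alpha_j-\mathbb P(c\cap T_j)=\mathbb P(T_j\setminus c).$$
There is a number $\mu_j\ge0$ such that, almost surely, $\mu\ge\mu_j$ on $T_j$ and $\mu\le\mu_j$ elsewhere. Therefore
$$\mathbb E\big[\mu\,(A_e\mathbf 1_{c\setminus T_j}-\mathbf 1_{T_j\setminus c})\big]\le\mu_j\big(A_e\mathbb P(c\setminus T_j)-\mathbb P(T_j\setminus c)\big)\le0.$$
Multiply by $w_e$ and sum over $e$. ∎

The algorithm learns the weights from the positives and the prices from the negatives. It is shown in Figure 1, and it does not take $p$ as an input.

---

1. **Input:** the list $\mathcal C$, positives $x_1,\dots,x_I$, a sample of $K\ge2I$ negatives, and $\delta$.

2. **Set** $J=\lceil I\ln K\rceil$, $\ \alpha_j=e^{-j/I}$, $\ m=\lfloor K/(2I)\rfloor$, and
$$\ell=\ln\frac{8(J+1)^2}{\delta},\qquad\Gamma=\ln M+\ell,\qquad\sigma=\sqrt{8\Gamma/K},\qquad\eta_j=\sigma/\sqrt{\alpha_j}.$$

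3. **Initialize:** let $\hat a_c$ be the fraction of the first $\lceil K/2\rceil$ negatives that lie in $c$, and put $a_c=(\sqrt{\hat a_c}+\sigma)^2$. Set $W_e=1$ for each expert, and $V_j=1$ for $1\le j\le J$.

4. **For** $t=1,\dots,I$:

   (a) Repeat the following $m$ times. Store the rule $q$ given by (5) with
   $$w_e=\frac{A_e-1}{2A_e}W_e,\qquad r_j=\frac{\eta_jV_j}{1+\eta_j\alpha_j}.$$
   Take an unused negative $\tilde x$ and draw $k\sim q(\tilde x)$. Multiply each $V_j$ by $(1+\eta_j\mathbf 1_{[k\ge j]})/(1+\eta_j\alpha_j)$.

   (b) Score $x_t$ with one of these $m$ rules, chosen uniformly. Multiply $W_e$ by $(A_e+1)/2$ if $e$ records a miss, and by $(A_e+1)/(2A_e)$ if it records a gain.

5. **Output:** the ranker $\hat f$ that scores each instance with a uniformly chosen stored rule.

**Figure 1:** Combining a list of sets into one ranker.

---

The benchmark for a list is $\beta_{\mathcal C}(\alpha):=\min\{1-\mathcal D_+(c):c\in\mathcal C,\ \mathcal D_-(c)\le\alpha\}$.

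**Theorem 4** *With probability at least $1-\delta$, the output of Figure 1 has the following properties. For all $\alpha\in(0,1)$ and $u>0$, there is a $j$ with*
$$\mathcal D_-(\hat f\ge j)\le e^{u+2/I}(\sqrt\alpha+4\sigma)^2,\qquad\mathcal D_+(\hat f<j)\le\beta_{\mathcal C}(\alpha)+\frac{8\Gamma}{uI}+\frac{2\ell}I.\tag{6}$$
*For all $p\ge1$,*
$$R_p(\hat f)\le\|\beta_{\mathcal C}\|_p+2\sqrt{\frac{8\Gamma}{pI}}+40\Big(\frac{8\Gamma}K\Big)^{1/\max\{p,2\}}+\frac{2\ell+2}I.\tag{7}$$

## 6. The Push Also Saves Computation

The learner of Theorem 1 uses a list of about $e^\Lambda$ sets, which amounts to exhaustive search. For a given $p$ we can do better. A *sampling oracle* receives two finite sets of instances. It returns a draw from $\pi$ conditioned on containing the first and avoiding the second, or reports that this event has probability zero. We count an oracle call, or a membership test for a returned set, as one step.

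**Theorem 5** *Let $(\mathcal F,\theta)$ have complexity $\Lambda$. Let $p\ge1$ and $\varepsilon,\delta\in(0,1/2]$, and put $L=\ln(p\Lambda/(\varepsilon\delta))$. With a sampling oracle and*
$$I=O\Big(\frac{\Lambda+L}{p\varepsilon^2}+\frac L\varepsilon\Big),\qquad K=\big\lceil(\Lambda+L)(C/\varepsilon)^{\max\{p,2\}}\big\rceil,$$
*one can achieve $R_p(\hat f)\le R^*_{p,\theta}+\varepsilon$ with probability at least $1-\delta$, in time*
$$\mathrm{poly}(K,1/\delta)\cdot(1/\varepsilon)^{O(\Lambda/(\varepsilon p))}.$$
*For linear rankers no oracle is needed, at the cost of a factor polynomial in the bit length of the features.*

For example, take linear rankers with margin $1/\mathrm{poly}(n)$, fixed $\varepsilon$ and $\delta$, and $p=\sqrt n$. The algorithm then uses $O(\sqrt n\ln n)$ positives and $e^{O(\sqrt n\ln n)}$ time.

**Theorem 6** *Let $p\ge1$ and $N\ge1$. Suppose a learner knows $\mathcal D_-$, accesses the class only through the sampling oracle, and uses at most $\frac15N^{1/(42p)}$ oracle calls and positive examples in total. Then, for some class of complexity $\ln(N+2)$ at margin zero and some pair of distributions,*
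$$\mathbb ER_p(\hat f)>R^*_{p,0}+1/8.$$

For small fixed $\varepsilon$ and $\delta$, and $p\le\sqrt\Lambda$, the cost of learning in this model is therefore $e^{\Theta(\Lambda/p)}$.

## 7. Discussion and Open Problems

### 7.1 Practical Algorithms

Our algorithms take superpolynomial time, and Theorem 6 shows that an improvement must use the structure of the class. We claim no matching computational lower bound for linear rankers. It would be valuable to find natural distributions for which the saving in positives can be had in polynomial time.

### 7.2 Randomization and Logarithmic Terms

The learned ranker is randomized. We do not know whether a deterministic ranker can always satisfy (3). We also leave open which of the terms involving $L$ are necessary.

### 7.3 Other Price Functions

Statement (4) concerns the ROC curve, so it gives upper bounds for other increasing price functions as well. Their optimal rates remain to be determined. The same is true of the crucial pairs formulation, where there is no single negative distribution against which to measure cost.

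## 8. Proof of Theorem 1 and Theorem 4

We use a standard exponential inequality, of the kind employed by Zhang (2006). Write $\mathbb E_t$ for expectation given everything before step $t$.

**Lemma 7** *Let $Z_1,\dots,Z_T$ be adapted, positive, and bounded away from zero. With probability at least $1-e^{-\ell}$,*
$$\sum_t\mathbb E_t[1-1/Z_t]\le\sum_t\ln Z_t+\ell.$$

**Proof** The product $\prod_tZ_t^{-1}/\mathbb E_t[Z_t^{-1}]$ has mean one. Apply Markov's inequality, take logarithms, and use $-\ln y\ge1-y$. ∎

**Proof** *(Of Theorem 4)*

*The estimates $a_c$.* The binary relative entropy satisfies $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$. By Chernoff's bound, $|\sqrt{\hat a_c}-\sqrt{\mathcal D_-(c)}|\le\sigma$ for all $c$, except with probability $2Me^{-K\sigma^2/2}\le\delta/4$. Condition on first-stage negatives for which this holds. Then
$$\mathcal D_-(c)\le a_c\le\big(\sqrt{\mathcal D_-(c)}+2\sigma\big)^2.\tag{8}$$

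*The negatives.* An update in step 4(a) changes $\sum_jV_j$ by $\mathrm{cost}(k)-\sum_jr_j\alpha_j$. By Lemma 3, this sum is a nonnegative supermartingale starting at $J$. So all final values satisfy $V_j\le e^\ell$, except with probability $\delta/8$.

There are $K'=mI\ge K/4$ such updates. For each $j$, apply Lemma 7 to the factors $Z=1+\eta_j\mathbf 1_{[k\ge j]}$, at a total failure probability of at most $\delta/8$. The bound on $V_j$ gives $\sum\ln Z\le K'\eta_j\alpha_j+\ell$. Since $\hat f$ is the average of the stored rules,
$$\frac{\eta_j}{1+\eta_j}K'\,\mathcal D_-(\hat f\ge j)\le K'\eta_j\alpha_j+2\ell.$$
As $2\ell/K'\le\sigma^2=\eta_j^2\alpha_j$, we obtain
$$\mathcal D_-(\hat f\ge j)\le(1+\eta_j)^2\alpha_j=(\sqrt{\alpha_j}+\sigma)^2.\tag{9}$$
This also holds trivially for $j=0$.

*The positives.* An update in step 4(b) changes $\sum_eW_e$ by $G(x_t,k)$. By the constraint in (5), this sum is also a nonnegative supermartingale, and it starts at no more than $MJ$. So all final values satisfy $W_e\le e^\Gamma$, except with probability $\delta/8$.

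Fix an expert $e=(c,j)$. Let $g=(A_e+1)/2$ and $g'=(A_e+1)/(2A_e)$ be its two multipliers, and let $\kappa=\min\{1,1/\ln g\}$. Since $1/g+1/g'=2$, concavity gives $g^{-\kappa}+(g')^{-\kappa}\le2$. Hence the multiplier $Z_t\in\{g,g',1\}$ used in round $t$ satisfies
$$1-Z_t^{-\kappa}\ge(1-g^{-\kappa})\big(\mathbf 1_{[x_t\in c]}-\mathbf 1_{[k\ge j]}\big).$$
Apply Lemma 7 to $Z_t^\kappa$. Except with probability $e^{-\ell}$,
$$(1-g^{-\kappa})\,I\,\big(\mathcal D_+(c)-\mathcal D_+(\hat f\ge j)\big)\le\kappa\Gamma+\ell.$$
Now $1-g^{-\kappa}\ge\frac12\kappa\ln g$, $\ \ln g\ge\frac12\ln A_e$, and $\ell\le\Gamma$. Therefore
$$\mathcal D_+(c)-\mathcal D_+(\hat f\ge j)\le\frac{8\Gamma}{I\ln A_e}+\frac{2\ell}I.\tag{10}$$
For $0\le i\le J$, fix a set $c_i$ attaining $\beta_{\mathcal C}(\alpha_i)$. We require (10) only for experts of the form $(c_i,j)$, at a failure probability of at most $\delta/8$. The failure probabilities so far sum to less than $\delta$, and the rest of the proof is deterministic.

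*Proof of (6).* Given $\alpha$ and $u$, let $i$ be the largest index with $\alpha_i\ge\alpha$. Then $1-\mathcal D_+(c_i)\le\beta_{\mathcal C}(\alpha)$ and $\alpha_i\le e^{1/I}\max\{\alpha,1/K\}$. By (8) and $1/K\le\sigma^2$,
$$a_{c_i}\le e^{1/I}(\sqrt\alpha+3\sigma)^2.$$
Let $j$ be the largest index with $\alpha_j\ge e^ua_{c_i}$, or $j=0$ if there is none. Since $a_{c_i}\ge\sigma^2\ge\alpha_J$, we have $j<J$, and so $\alpha_j\le e^{u+1/I}a_{c_i}$. The first part of (6) now follows from (9). The second part is trivial if $j=0$. Otherwise $(c_i,j)$ is an expert with $\ln A_e\ge u$, and (10) applies.

*Proof of (7).* We may assume $\sigma\le1$, since otherwise (7) is trivial. Fix $u>0$ and put $\nu=8\Gamma/(uI)+2\ell/I$. Let $H$ be the height of a random negative under $\hat f$. For $z\in(0,1)$, let $s(z)$ be the length of the interval $\{\alpha\in(0,1):\beta_{\mathcal C}(\alpha)+\nu>z\}$.

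If $s(z)<\alpha<1$, take the cutoff $j$ from (6). Every negative that scores below $j$ has height at most $z$. Letting $\alpha$ decrease to $s(z)$ gives
$$\mathbb P(H>z)\le e^{u+2/I}\big(\sqrt{s(z)}+4\sigma\big)^2,$$
and this bound is trivial when $s(z)=1$. Integrate against the probability measure $pz^{p-1}dz$ on $(0,1)$, and use the triangle inequality in $L_2$. With $y=\min\{1,\|\beta_{\mathcal C}\|_p+\nu\}$, the result is
$$R_p(\hat f)\le e^{(u+2/I)/p}\big(y^{p/2}+4\sigma\big)^{2/p}.$$
For $p\ge2$, the last factor is at most $y+4\sigma^{2/p}$, by subadditivity. For $p<2$, it is at most $y+40\sigma$, by the mean value theorem. Since $Re^{-v}\ge R-v$ for $0\le R\le1$ and $v\ge0$,
$$R_p(\hat f)\le\|\beta_{\mathcal C}\|_p+\nu+\frac{u+2/I}p+40\sigma^{2/\max\{p,2\}}.$$
Choosing $u=\sqrt{8p\Gamma/I}$ gives (7). ∎

To pass from a list to a class, we use the following comparison.

**Lemma 8** *Let $\rho\ge1$. If $\beta_{\mathcal C}(\rho\alpha)\le\beta(\alpha)+\varepsilon$ for all $\alpha\in[\underline\alpha,1)$, then*
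$$\|\beta_{\mathcal C}\|_p\le\rho^{1/p}\big(R^*_{p,\theta}+\varepsilon+\underline\alpha^{1/p}\big).$$

**Proof** We have
$$\|\beta_{\mathcal C}\|_p^p=\rho\int_0^{1/\rho}\beta_{\mathcal C}(\rho\alpha)^p\,d\alpha\le\rho\big(\underline\alpha+\|\beta+\varepsilon\|_p^p\big).$$
Take $p$th roots and use (2). ∎

**Proof** *(Of Theorem 1)* Let $\mathcal C$ consist of the empty set and $\lceil e^\Lambda\ell\rceil$ independent draws from $\pi$. Then $\ell=O(L)$ and $\Gamma=O(\Lambda+L)$.

For each level $\alpha_i$, fix a pair $(f,t)$ that attains $\beta(\alpha_i)$ to within $1/I$. By (1), the list contains a set between $\{f>t+\theta\}$ and $\{f>t\}$, except with probability $e^{-\ell}$. So with probability at least $1-\delta$,
$$\beta_{\mathcal C}(e^{1/I}\alpha)\le\beta(\alpha)+1/I\qquad\text{for all }\alpha\in[1/K,1).$$
Lemma 8 and (7) give (3). For (4), apply (6) at $e^{1/I}\max\{\mathcal D_-(f>t),1/K\}$, taking $j=0$ if this number is at least 1. Finally, replace $\delta$ by $\delta/2$. ∎

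## 9. Proof of Theorem 2

Let $R_0:=(p+1)^{-1/p}\ge1/2$, which is the risk of ranking at random. Write TV for total variation distance, and regard the learner's own randomness as part of its data. Breaking ties at random can only decrease heights, so in parts (a) and (b) we assume that $\hat f$ does so.

**Lemma 9** *Let $\mathcal D_-$ be fixed and $\mathcal D_+$ random, and put $\Delta=\mathbb E\,\mathrm{TV}(\mathbb E[\mathcal D_+\mid\text{data}],\mathcal D_-)$. Then $\mathbb ER_p(\hat f)\ge(1-2\Delta)R_0$.*

**Proof** Consider the top segment of the list that contains a fraction $\alpha$ of the negatives, and let $\hat\beta(\alpha)$ be the fraction of positives that it misses. Then $R_p(\hat f)=\|\hat\beta\|_p$. The segment is determined by the data, so $\mathbb E\hat\beta(\alpha)\ge(1-\alpha-\Delta)_+$. By Jensen's inequality,
$$\mathbb E\|\hat\beta\|_p\ge\|\mathbb E\hat\beta\|_p\ge(1-\Delta)^{1+1/p}R_0\ge(1-2\Delta)R_0.\qquad∎$$

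### 9.1 A Common Construction

We follow Assouad's method, with a hidden word in each of $d$ blocks. For an integer $1\le q\le n/2$, let $Q=2^q$ and $d=\lfloor(n-2)/q\rfloor\ge n/(4q)$.

An instance is either a point $o$ or a cell $(i,y)\in\{1,\dots,d\}\times\{0,1\}^q$. It also carries a coordinate $v$, which is independent and uniform on $[0,1]$ under every distribution below. The feature $h_{il}$ equals $y_l$ in block $i$ and $1/2$ elsewhere. Two more features are $\mathbf 1_o$ and $v$, and any remaining features are zero.

Draw $z_1,\dots,z_d$ independently and uniformly from $\{0,1\}^q$, and call the cells $(i,z_i)$ *planted*. Let $U$ be uniform on all cells, and let $P_z$ be uniform on the planted cells. For $m,\xi\in(0,1]$, set
$$\mathcal Q_z=(1-m)\delta_o+m\big((1-\xi)U+\xi P_z\big).$$
Given $T$ examples from $\mathcal Q_z$, let $\tau=\mathbb E\,\mathrm{TV}(\mathbb E[P_z\mid\text{data}],U)$. By symmetry, $\tau$ is the expected distance of the posterior of $z_1$ from uniform. We claim that
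$$\tau\le\min\Big\{\frac{Tm}d,\ \sqrt{\frac{Tm\xi^2Q}{2d}}\Big\}.\tag{11}$$
The first bound holds because the posterior is uniform if no example falls in block 1. For the second, an example in block 1 has $\chi^2$ divergence $\xi^2(Q-1)$ from uniform. The mutual information between $z_1$ and the sample is thus at most $(Tm/d)\xi^2Q$, and Pinsker's inequality applies.

The function $S_z=\sum_{i,l}(2z_{il}-1)(h_{il}-\frac12)$ equals $q/2$ on planted cells, is at most $q/2-1$ on the other cells, and vanishes at $o$. Our comparators for (a) and (b) are
$$f_z^{a}=\frac{S_z+\frac{q-1}2\mathbf 1_o+v/4}{2n},\qquad f_z^{b}=\frac{-S_z-\mathbf 1_o+v/4}{2n}.$$
Up to additive constants, both belong to $\mathcal F$. Their scores have density at most $8n$, so for either one,
$$R_{p,\theta}\le R_p+8n\theta=R_p+\varepsilon.$$
It therefore suffices in (a) and (b) to exhibit a gap of $3\varepsilon$ in $R_p$, on average over $z$.

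### 9.2 Positive Examples

Put $\gamma=48\varepsilon\le1/2$, and choose
$$m=\gamma+\frac1{p+1},\qquad\xi=\frac\gamma m,\qquad q=\lceil1+5\gamma p\rceil.$$
The condition on $p$ ensures that $q\le n/2$. Let $\mathcal D_+=\mathcal Q_z$ and $\mathcal D_-=(1-m)\delta_o+mU$.

The planted cells have negative mass $a=m/Q$ and positive mass $a+\gamma(1-1/Q)$. The ranker $f_z^a$ orders instances by likelihood ratio, so its miss rate is convex in the false positive rate $\alpha$. That miss rate is therefore at most
$$(1-\gamma')(1-\alpha)+\gamma'(1-\alpha/a)_+,\qquad\text{where }\gamma'=\gamma\frac{1-1/Q}{1-a}\in[\gamma/2,\gamma].$$
Let $y=(1-\gamma')^p$. By convexity, the second summand raises the $p$th power by at most $1-y$, and it does so only for $\alpha<a$. Hence
$$(p+1)R_p(f^a_z)^p\le y+(p+1)a(1-y).$$
We have $(p+1)m\le e^{2\gamma p}$ and $Q\ge2e^{3\gamma p}$, so $(p+1)a\le\frac12e^{-\gamma p}\le\frac12\sqrt y$. Since $y+\frac12\sqrt y(1-y)\le\sqrt y$,
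$$R_p(f_z^a)\le R_0\sqrt{1-\gamma'}\le R_0(1-\gamma/4).$$

Now consider the learner. If $\gamma p\ge1$, then $m\le2\gamma$ and $q\le7\gamma p$, so the first bound in (11) is $O(Ip\gamma^2/n)$. If $\gamma p<1$, then $q\le6$ and $m\xi^2\le2p\gamma^2$, so the second bound is $O(\sqrt{Ip\gamma^2/n})$. In both cases $\tau\le1/16$ for small $c_0$.

Lemma 9, with $\Delta=\gamma\tau$, gives $\mathbb ER_p(\hat f)\ge R_0(1-\gamma/8)$. The gap is at least $\gamma/16=3\varepsilon$, which proves (a).

### 9.3 Negative Examples

Take $q=1$, $\mathcal D_+=U$ and $\mathcal D_-=\mathcal Q_z$. The height $H(x)$ under $\hat f$ is uniform on $[0,1]$ when $x\sim U$. Define
$$Y=(p+1)\,\mathbb E_{x\sim(1-\xi)U+\xi P_z}H(x)^p.$$
Then $R_p(\hat f)\ge m^{1/p}R_0Y^{1/p}$.

Relative to $U$, the distribution in this expectation has density $1+\xi$ on half of the cells and $1-\xi$ on the rest. Hence $1-\xi'\le Y\le1+\xi'$, where $\xi'=\xi(1-2^{-p})\ge\xi/2$. The comparator attains the lower end:
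$$R_p(f_z^b)=m^{1/p}R_0(1-\xi')^{1/p}.$$

Suppose that $\tau\le1/(4(p+1))$. Then $\mathbb EY\ge1-(p+1)\xi\tau\ge1-\xi'/2$. The concave function $Y^{1/p}$ lies above its chord on $[1-\xi',1+\xi']$, so the expected gap is at least
$$\tfrac18m^{1/p}\big(1-(1-\xi')^{1/p}\big).$$
For $p\le2$, take $m=1$ and $\xi=96\varepsilon$. For $p>2$, take $m=(48\varepsilon)^p$ and $\xi=1$. In both cases the gap is at least $3\varepsilon$. For small $c_0$, the required bound on $\tau$ follows from the second term of (11) when $p\le2$, and from the first when $p>2$. This proves (b).

### 9.4 Learners That Output a Linear Ranker

Take $q=1$, $m=1$ and $\xi=8\varepsilon$, and replace the features $\mathbf 1_o$ and $v$ by zero. Let $\mathcal D_+=\mathcal Q_z$ and $\mathcal D_-=\delta_o$. Then $R_p(f)=\mathcal D_+(f\le f(o))$ for every $p$.

A linear ranker puts at most one cell of each block strictly above $o$. So the learner has expected risk at least $1/2-\xi\tau$, while $R_{p,\theta}(S_z/(2n))=1/2-\xi/2$. By (11), $\tau\le1/4$ for small $c_0$. The gap is then at least $\xi/4=2\varepsilon$, which proves (c). ∎

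## 10. Proof of Theorem 5 and Theorem 6

We build a short list by guessing which examples a good comparator handles correctly. Enumerating subsamples in this way is a familiar reduction (Ben-David et al., 2009; Hopkins et al., 2022). Here the guess can be kept to about $\Lambda/\ln A$ positives, as in the weak learner of Patel and Vempala (2026).

**Lemma 10** *Let $\varepsilon\le1/16$, $A\ge1/\varepsilon$, $0<\alpha\le1/A$ and $\ell\ge1$, and put $s=\lceil\Lambda/\ln A\rceil$. From $O((s+\ell)/\varepsilon)$ positives and $O((s+\ell)/\alpha)$ negatives, one can build a list of $(1/\varepsilon)^{O(s)}e^{O(\ell)}$ sets, using at most $A^2$ oracle calls for each. With probability at least $1-4e^{-\ell}$, some set $c$ in the list satisfies*
$$\mathcal D_-(c)\le A^3\alpha,\qquad1-\mathcal D_+(c)\le\beta(\alpha)+3\varepsilon.$$

**Proof** Draw $n_+=\lceil8(s+\ell)/\varepsilon\rceil$ positives, and $\lceil16(s+\ell)\rceil$ groups of $\lfloor1/(2\alpha)\rfloor$ negatives. A *guess* consists of at most $s$ of the positives together with a subset of the groups.

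For each guess, ask the oracle for $\lfloor A^2\rfloor$ sets that contain the chosen positives and avoid the chosen groups. Add their union to the list. Do this $\lceil2\ell\rceil$ times per guess, skipping guesses that the oracle rejects. The number of choices of positives is at most $(en_+/s)^s\le(9e/\varepsilon)^se^\ell$, which gives the stated list size.

Fix $(f,t)$ attaining $\beta(\alpha)$ to within $\varepsilon$, and put $B=\{f>t+\theta\}$ and $B'=\{f>t\}$. Call a group *clean* if it avoids $B'$. Each group is clean with probability at least $1/2$. By Chernoff's bound, except with probability $e^{-\ell}$, at least $4(s+\ell)$ groups are clean. They then contain at least $(s+\ell)/\alpha$ points. Given which groups are clean, these points are independent draws from $\mathcal D_-$ conditioned on avoiding $B'$.

For a finite $S\subseteq B$, let $\mathcal V(S)$ be the family of sets that contain $S$ and avoid every clean group. By (1),
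$$\pi(\mathcal V(S))\ge e^{-\Lambda}\ge A^{-s}.\tag{12}$$

Call a set *heavy* if its negative mass exceeds $A\alpha$. A fixed heavy set avoids the clean groups with probability at most $e^{-(A-1)(s+\ell)}$. By Markov's inequality, except with probability $e^{-\ell}$, the heavy sets that do so have $\pi$-measure at most $e^{-(A-1)s}$. By (12), a draw from any $\mathcal V(S)$ is then heavy with probability at most
$$(Ae^{1-A})^s\le1/(4A^2).$$

Next, scan the positives, starting from $S=\varnothing$. Call $x\in B$ *uncovered* if a draw from $\mathcal V(S)$ contains it with probability less than $1/A$. Add each uncovered example to $S$ when it is encountered. Every addition divides $\pi(\mathcal V(S))$ by more than $A$, so by (12) there are at most $s$ additions. The probability that the uncovered points have $\mathcal D_+$-mass above $\varepsilon$ at every step is therefore at most
$$\mathbb P(\mathrm{Bin}(n_+,\varepsilon)\le s)\le e^{-\ell}.$$
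Outside this event, some $S$ reached in the scan leaves uncovered mass at most $\varepsilon$.

This $S$ and the clean groups form one of the guesses. Consider one union built for that guess. With probability at least $3/4$ none of its members is heavy, in which case its negative mass is at most $A^3\alpha$. Each covered point of $B$ escapes the union with probability at most $e^{1-A}\le\varepsilon/4$. So with probability at least $3/4$, the union omits a part of $B$ of positive mass at most $2\varepsilon$.

Thus each union succeeds with probability at least $1/2$, and all $\lceil2\ell\rceil$ of them fail with probability at most $e^{-\ell}$. ∎

**Proof** *(Of Theorem 5)* By rescaling, it suffices to obtain excess risk $O(\varepsilon)$ with failure probability $2\delta$, for $\varepsilon\le1/16$. Put $A=e^{\varepsilon p}$. If $A<1/\varepsilon$, then $e^\Lambda\le(1/\varepsilon)^{\Lambda/(\varepsilon p)}$, and the learner of Theorem 1 is fast enough.

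Otherwise, apply Lemma 10 at the levels $\alpha=A^{-i}$ for $1\le i\le J'$, where $J'=\lceil\ln(1/\varepsilon)/\varepsilon\rceil$. Take $\ell=\ln(4J'/\delta)$, and use the same positives at every level. Since $A^{J'}\le A\varepsilon^{-p}\le(2/\varepsilon)^p$, the sample sizes are within the stated bounds.

Let $\mathcal C$ be the union of these lists, together with $\varnothing$ and $\mathcal X$. Then
$$\ln|\mathcal C|=O\Big(\frac{\Lambda\ln(1/\varepsilon)}{\varepsilon p}+L\Big)=O(\Lambda+L).$$
With probability at least $1-\delta$, rounding $\alpha$ up to a level (or to 1) shows that $\beta_{\mathcal C}(A^4\alpha)\le\beta(\alpha)+3\varepsilon$ for all $\alpha\in[\varepsilon^p,1)$. Lemma 8 then gives
$$\|\beta_{\mathcal C}\|_p\le e^{4\varepsilon}(R^*_{p,\theta}+4\varepsilon).$$
Run Figure 1 on fresh examples and apply (7). The running time is polynomial in $|\mathcal C|$, $A$ and $K$.

For linear rankers, an oracle call asks for a uniform point in an explicitly given convex subset of $\mathbb R^{n+1}$. This set lies in a ball of radius 4. For the successful guess in Lemma 10, it also contains a ball of radius $\theta/(4\sqrt n)$, by the calculation in Section 2.

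We use the following known result (Grötschel et al., 1988; Dyer et al., 1991). Suppose a convex body has a separation oracle, lies in a known ball of radius $R$, and contains some ball of radius $r$. Then it can be sampled to within total variation $\zeta$ in time polynomial in the dimension, $\ln(R/r)$ and $1/\zeta$.

Only the successful guesses need accurate answers, so we stop every call after this time limit. Taking $1/\zeta=\mathrm{poly}(A,1/\delta)$ adds at most $\delta$ to the failure probability, which a further rescaling absorbs. ∎

**Proof** *(Of Theorem 6)* Let $T$ be the learner's budget, and put $\alpha=16^{-p}$. Take a large finite $\mathcal X$, with $\mathcal D_-$ uniform. Let $\mathcal D_+$ be uniform on a uniformly random subset $P$ of size $\lfloor\alpha|\mathcal X|\rfloor$.

Choose a hidden index $i^*$ uniformly from $\{1,\dots,N\}$. Form sets $c_1,\dots,c_N$ by including each point independently with probability $\alpha$, except that $c_{i^*}$ includes each point of $P$ with probability $7/8$. Let $\mathcal F$ consist of their indicator functions, and let $\pi$ be uniform on $c_1,\dots,c_N,\varnothing,\mathcal X$. Then (1) holds with $\Lambda=\ln(N+2)$, and
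$$\mathbb ER_p(\mathbf 1_{c_{i^*}})\le\mathbb E\big[\mathcal D_-(c_{i^*})^{1/p}\big]+\mathbb E\big[1-\mathcal D_+(c_{i^*})\big]\le(2\alpha)^{1/p}+\tfrac18\le\tfrac14.$$

Implement each oracle call by putting the $N+2$ sets in a fresh random order and returning the first consistent one. The *reduced run* uses the same randomness but skips $c_{i^*}$. It learns about $P$ only through its positive examples. Lemma 9 therefore applies with $\Delta\le T/|P|$, and the reduced run has expected risk at least $1/2-o(1)$ as $|\mathcal X|\to\infty$.

It remains to bound the probability that the real and reduced runs differ. We may ignore contradictory queries. Suppose the $t$th query of the reduced run requires $a_t$ distinct points to be included and $b_t$ to be excluded. Let $E_t$ be the event that $i^*$ precedes the answer in the order for this query, or that there is no answer. The runs differ only if, for some $t$, the event $E_t$ holds and $c_{i^*}$ is consistent with the query.

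First imagine that $c_{i^*}$ is generated like the other sets. This leaves the law of the reduced run unchanged, and makes $i^*$ independent of the real run. The real run then returns index $i^*$ with probability at most $T/N$. It does return that index whenever some $E_t$ holds with $c_{i^*}$ consistent. So, for each $t$,
$$\mathbb E\big[\mathbf 1_{E_t}\,\alpha^{a_t}(1-\alpha)^{b_t}\big]\le T/N.\tag{13}$$

Return to the actual construction, and define $s$ by $\alpha^{-s}=N$. Given everything except $c_{i^*}$, this set is consistent with query $t$ with probability at most
$$(7/8)^{a_t}(1-\alpha)^{b_t}\le(7/8)^s\big(1+N\alpha^{a_t}(1-\alpha)^{b_t}\big).$$
To see the inequality, consider $a_t>s$ and $a_t\le s$ separately. By (13) and a union bound, the runs differ with probability at most
$$2T^2(7/8)^s\le2T^2N^{-1/(21p)}\le2/25.$$
The expected excess risk is thus at least $1/4-2/25-o(1)>1/8$. Some fixed choice of $P$ and of the sets achieves this bound. ∎

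## 11. Conclusions

We have determined how the push $p$ affects the resources needed to learn a ranking. The number of negatives grows exponentially in $p$. The number of positives falls in proportion to $1/p$, and so does the exponent in the cost of searching the class. A single ranker attains the optimal statistical rate for every $p$, provided it is allowed to leave the original class.
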